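# Symmetry Is the Only Obstacle to Reinforcement Learning without Real-World Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Sim-to-Real transfer when the simulator and the real world share a latent Markov decision process (MDP) but present its states through unrelated, decodable rich observations. Only the simulator reports rewards. For every latent MDP, with arbitrary stochastic dynamics, we determine the best value that can be guaranteed: it is the optimal value after the rewards are averaged over the symmetries of the dynamics. The number of real-world episodes required is governed, up to a polynomial, by the distance to a more symmetric MDP, and one black-box simulator suffices. For generic known dynamics, a near-optimal policy is learned from a number of real-world episodes independent of the numbers of states and actions. With finitely many observations, the computational problem is equivalent to graph isomorphism.

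## 1. Introduction

A policy trained in simulation must eventually run on sensors that the simulator did not model, often where nobody can supply a reward. The agent can still act and observe, and it knows that the physics behind its observations has not changed. Practical methods exploit this by adjusting an encoder until real trajectories agree with the dynamics learned in simulation (Hansen et al., 2021; Zhang et al., 2021).

Zhong, Deshmukh and Scott (2019) initiated the PAC analysis of Sim-to-Real without real-world feedback. Their latent dynamics are deterministic, so an action sequence names the state it reaches, and every real observation arrives with a known label. Under stochastic dynamics these labels disappear. The agent must work out which real observations correspond to which simulated states, and it is never told whether it is right. For which dynamics is this possible, and at what cost?

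We answer this question for all finite latent MDPs with decodable observations.

1. **A characterization.** Let $W_\eta$ be the optimal value left after averaging the rewards over the most harmful exact symmetry of any dynamics within distance $\eta$ of the true ones. Our algorithm attains $W_\eta-\eta$ with polynomially many episodes. No learner does appreciably better than $W_\eta$ with far fewer than $1/\eta$ episodes. No reachability, separation or smoothness condition is needed.
2. **A state-free bound.** After a small random perturbation of any large latent MDP, a learner that knows the model needs only $O(H^2\log(HF/\delta)/(\sigma^5\epsilon))$ no-feedback episodes to find an $\epsilon$-optimal policy. Here $H$ is the horizon, $F$ is the number of candidate decoders, $\delta$ is the failure probability and $\sigma$ is the size of the perturbation.
3. **The computational cost.** With finitely many observations, learning with feedback takes polynomial time. Learning without it is equivalent to graph isomorphism.

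## 2. Related Work

Most Sim-to-Real theory concerns errors in the dynamics and assumes that the real reward is observed or is a known function of the observed state (Jiang, 2018; Chen et al., 2022; Wagenmaker et al., 2024). Zhong et al. (2019) remove feedback by assuming that the optimal $Q$-function is a Lipschitz functional of the state-indexed observation densities. Our model is incomparable with theirs. We require decodable observations and a shared latent reward. We do not require deterministic dynamics, regular densities, a class of such functionals, or a common prior for the simulated and real observations.

The closest finite-sample result is that of Liu et al. (2022). They obtain a state-free bound for transfer from a known *deterministic* latent model with action noise, competing with a robust policy. For known stochastic latent dynamics with $S$ states, Amortila et al. (2024) show that $S^{\Omega(1)}$ episodes can be necessary even with feedback. Their positive result uses feedback and a condition called pushforward coverability.

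That symmetry obstructs identification is known at the population level. Ahuja et al. (2022) identify latent variables up to the equivariances of a known mechanism, and Fickinger et al. (2022) imitate across domains up to isometry. Misra et al. (2020) introduced kinematically inseparable states, which our notion of symmetry includes. Narayanamurthy and Ravindran (2008) showed that finding the symmetries of an explicitly given MDP is equivalent to graph isomorphism. Goldwasser et al. (2023) showed that random structure can make unsupervised translation possible. Our main addition is a stability theorem: all ambiguity that survives polynomially many episodes is explained by an exact symmetry of nearby dynamics.

Several of our tools are borrowed. We use the exploration algorithms of Mhammedi et al. (2023) and Jin et al. (2020), the mutual-information criterion of Dhillon et al. (2003), contrastive prediction (van den Oord et al., 2018; Misra et al., 2020) and smoothed analysis (Spielman and Teng, 2004). Our rounding procedure draws on replicable learning (Impagliazzo et al., 2022) and on mass-sensitive notions of connectivity (Blumberg and Lesnick, 2024).

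## 3. Problem Formulation

### 3.1 Formal Setting

A *latent MDP* $M=(T,r)$ has $A$ actions and layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each with at most $S$ states. The kernel $T(\cdot|s,a)$ is an arbitrary distribution on the next layer. Rewards satisfy $0\le r(s,a)\le b_h$ on $\mathcal S_h$, where $\sum_h b_h\le1$. The optimal value is $V^*$. The *mass* $\rho(s)$ of a state is the largest probability with which a policy can visit it, and the mass of a set is the sum over its members.

A *sensor* $D$ assigns to each $s\in\mathcal S_h$ a distribution $D_s$ on an observation space $\mathcal X_h$. In the *environment* $E=(T,D)$ the agent sees $x_h\sim D_{s_h}$ instead of $s_h$. Policies may be randomized and may depend on past observations and actions.

A *decoder* $\phi$ maps each $\mathcal X_h$ to $\mathcal S_h$. It *decodes* $D$ if $\phi(x)=s$ for $D_s$-almost every $x$, for every $s$. In that case $E$ is an MDP on observations, with kernel $P_E(\cdot|x,a)=\sum_tT(t|\phi(x),a)D_t$.

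Let $d(E,E')$ be the supremum, over policies, of the total variation distance between the laws of $(x_1,a_1,\dots,x_H,a_H)$. We write $d(T,T')$ when the states themselves are observed. Passing the observations of both environments through the same channel cannot increase $d$, because a policy can simulate the channel. For decodable environments with the same law of $x_1$, step-by-step coupling gives

$$d(E,E')\le\sum_{h<H}\sum_{s\in\mathcal S_h}\rho(s)\,\mathbb E_{x\sim D_s}\max_a\mathrm{TV}\big(P_E(\cdot|x,a),P_{E'}(\cdot|x,a)\big).\tag{1}$$

### 3.2 Main Assumptions

**Assumption 1** (*Shared latent MDP*). The simulator is $(T,D^{\rm sim})$ and the real world is $(T,D^R)$. Both have reward $r$. The learner can run episodes in both, and sees rewards only in the simulator.

**Assumption 2** (*Decodability*). The learner is given classes $\Phi^{\rm sim}$ and $\Phi^R$, each of size at most $F$, that contain decoders of $D^{\rm sim}$ and $D^R$ respectively.

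The two sensors may be unrelated. Unless stated otherwise, $T$, $r$ and both sensors are unknown. The goal is to maximize the real-world value $V(\hat\pi)$ of the returned policy while using few real-world episodes.

### 3.3 Symmetries

A *symmetric model* $\Sigma=(q,w,P,G)$ consists of:

- a partition of each layer into classes, where $q(s)$ is the class of $s$;
- weights $w(s)\ge0$ that sum to one on each class;
- a layered transition kernel $P$ on the classes;
- a group $G$ of layer-preserving permutations of the classes with $P(gc'|gc,a)=P(c'|c,a)$.

It defines a latent kernel and an averaged reward,

$$T_\Sigma(t|s,a)=P(q(t)|q(s),a)\,w(t),\qquad r_\Sigma(c,a)=\frac1{|G|}\sum_{g\in G}\sum_{s\in gc}w(s)\,r(s,a).$$

Let $W(\Sigma)$ be the optimal value of the MDP $(P,r_\Sigma)$. We call $\Sigma$ an *$\eta$-symmetry* of $T$ if $d(T,T_\Sigma)\le\eta$, and define

$$W_\eta=\min\{W(\Sigma):\Sigma\text{ is an }\eta\text{-symmetry of }T\}.$$

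The trivial model shows that $W_\eta\le V^*$. There are finitely many pairs $(q,G)$, and $(w,P)$ ranges over a compact set on which $W(\Sigma)$ and $d(T,T_\Sigma)$ are continuous. Hence the minimum exists, and $W_\eta\uparrow W_0$ as $\eta\downarrow0$.

For example, suppose that the second state is a coin of bias $p$ and the agent is paid for naming it. If the episode then ends, the two outcomes can form one class, and $W_0=\max(p,1-p)$. If instead each outcome leads to its own successor, exchanging the two branches is a $|p-\frac12|$-symmetry of value $\frac12$.

## 4. Methodology

We learn a latent model of each environment separately, round the two models to labelled graphs, and match the graphs. The matching need not be unique, but all matchings agree on which orbit an observation belongs to. A policy that looks only at orbits therefore transfers.

### 4.1 Model Estimation

We rely on the following published result.

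**Fact** (Mhammedi et al., 2023; tabular case, Jin et al., 2020). *Let $E$ be decoded by a member of a given class of size $F$. From $\mathrm{poly}(S,A,H,1/\zeta,\log(F/\delta))$ reward-free episodes one can compute randomized policies $\pi_1,\dots,\pi_H$ with the following property, with probability at least $1-\delta$. Policy $\pi_h$ visits each $s\in\mathcal S_h$ of mass at least $\zeta$ with probability at least $\rho(s)/K$, where $K=\mathrm{poly}(S,H)$. When states are observed, the running time is polynomial.*

> **Algorithm 1: Learn-Model**$(E,\Phi,\zeta,\delta)$
> 1. Compute the policies $\pi_h$ of the Fact.
> 2. For each $h<H$, collect triples $(x_h,a,x_{h+1})$ by following $\pi_h$ and then playing a uniformly random action.
> 3. Choose $\hat\phi\in\Phi$ to maximize the sum over $h$ of the empirical mutual information between $(\phi(x_h),a)$ and $\phi(x_{h+1})$.
> 4. Return $\hat\phi$ and the empirical kernel $\hat T$ of the decoded triples. An unseen state-action pair is sent to any observed successor state.

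**Learn-Model** never estimates an observation density. Its sample sizes are set in Appendix B.

### 4.2 Rounding

Two accurate models of one environment can look quite different. One may split a state that the other keeps whole, or contain a spurious state of tiny mass that links two clusters. Deleting light states and merging nearby ones is therefore unstable.

**Round** instead relates two states when separating them would require deleting substantial mass. It first discards unreachable states, and describes every other state by its *profile*

$$p(s)=\Big(\frac{\rho(u)T(s|u,a)}{\rho(s)},\ T(t|s,a)\Big)_{a,u,t},$$

where $u$ and $t$ range over the previous and next layers. Since $\rho(u)T(s|u,a)\le\rho(s)$, we have $\|p(s)\|_1\le2AS$. Given a precision $\gamma\le1/4$, put $\tau_0=\gamma/(100S)$. The procedure uses thresholds

$$\lambda\in[\gamma,2\gamma],\qquad\tau,\tau'\in[\tau_0,2\tau_0],\qquad\kappa\in[\gamma^2,2\gamma^2],\qquad\upsilon\in[0,\gamma].$$

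> **Algorithm 2: Round**$(T)$. Lines 1–5 are run in each layer.
> 1. Join $s$ and $t$ if $\|p(s)-p(t)\|_1\le\lambda$. Every state is joined to itself.
> 2. Let $\mathrm{cut}(s,t)$ be the least mass of a set that meets $\{v_1,\dots,v_k\}$ for every walk $s,v_1,\dots,v_k,t$ with $k\ge1$. Write $s\approx t$ if $\mathrm{cut}(s,t)\ge\tau$.
> 3. Let $m(z)=\sum_{s\approx z}\rho(s)$ and $B(z,y)=\sum_{s,t:\,z\approx s\approx t\approx y}\rho(s)\rho(t)$. *Keep* $z$ if $B(z,z)-\frac45m(z)^2\ge\kappa$.
> 4. Put kept states $z,y$ in the same cluster if $B(z,y)>\frac12m(z)m(y)$.
> 5. Clusters of mass at least $\tau'$ become *proper classes*. The remaining states, if any, form a class $\bot_h$.
> 6. Let $q$ be the class map, $w(s)=\rho(s)/\rho(q(s))$ and $P_0(c'|c,a)=\sum_{s\in c}w(s)T(c'|s,a)$.
> 7. Return $q$ and the graph $\Gamma(T)$ on the proper classes. A vertex is labelled by its layer. A pair $(c,c')$ in consecutive layers is labelled by $\big(\lfloor(P_0(c'|c,a)+\upsilon)/\gamma\rfloor\big)_a$.

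To *calibrate* the thresholds on $T$, choose them in order of use, each as far as possible from the numbers with which it is compared. Choose $\upsilon$ to keep the numbers $P_0+\upsilon$ far from the multiples of $\gamma$. Each choice avoids at most $HAS^2$ numbers in a range of length at least $\gamma^2/(100S)$. Thus the comparisons in lines 1, 2, 3, 5 and 7 are decided with margin at least

$$\Delta=\gamma^2/(200HAS^3).\tag{2}$$

### 4.3 Deployment in Real World

**Match-Deploy** is the general algorithm. Its parameters are set in Appendix A.

> **Algorithm 3: Match-Deploy**$(\eta,\delta)$
> 1. Run Learn-Model on the simulator to get $(\tilde T,\tilde\phi)$, and on the real world to get $(\hat T,\hat\phi)$.
> 2. Calibrate on $\tilde T$. Round both kernels with these thresholds, obtaining class maps $\tilde q$ and $\hat q$.
> 3. Find any isomorphism $j:\Gamma(\hat T)\to\Gamma(\tilde T)$, and the orbits of $\mathrm{Aut}\,\Gamma(\tilde T)$.
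> 4. Label a simulator observation $x$ by the orbit of $\tilde q(\tilde\phi(x))$, and a real observation by the orbit of $j(\hat q(\hat\phi(x)))$. Use the label $\bot_h$ outside the proper classes.
> 5. Treating labels as states, learn a policy $\psi$ on the simulator.
> 6. Return the policy that applies $\psi$ to the label of the current real observation.

**Contrast-Deploy** is a faster algorithm for generic dynamics when $M$ is known. Fix an action $a_0$ and an optimal latent policy $\pi^*$, and let

$$\ell(s,u,t)=\frac{T(t|s,a_0)}{T(t|s,a_0)+T(t|u,a_0)}.$$

This is the posterior probability that $t$ came from $s$ rather than from $u$. The algorithm keeps $\ell$ fixed and fits only the decoder.

> **Algorithm 4: Contrast-Deploy**$(M,\Phi^R,n)$
> 1. Let $\hat\pi$ play $\pi^*(s_1)$ in layer 1. For $h=2,\dots,H-1$, perform lines 2 and 3.
> 2. Repeat $n$ times. Follow $\hat\pi$ to layer $h$ and observe $x$. In a second episode, play $a_0$ up to layer $h$ and observe $\tilde x$. Play $a_0$ once more in both. Toss a fair coin $y$, and record the next observation $x'$ of the first episode if $y=1$ and of the second if $y=0$.
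> 3. Choose $\hat\phi_h\in\Phi^R$ to minimize $\sum\big(y-\ell(\phi(x),\phi(\tilde x),\phi(x'))\big)^2$. Let $\hat\pi$ play $\pi^*\circ\hat\phi_h$ in layer $h$.
> 4. Return $\hat\pi$.

Neither algorithm reads a real-world reward.

## 5. Result

**Theorem 1 (Main Theorem).** *Let $M$ be any latent MDP.*

*(i) Suppose Assumptions 1 and 2 hold, and let $\eta,\delta\in(0,1)$. Match-Deploy uses $\mathrm{poly}(S,A,H,1/\eta,\log(F/\delta))$ simulator episodes and no-feedback real-world episodes. With probability at least $1-\delta$,*
$$V(\hat\pi)\ge W_\eta-\eta.$$

*(ii) Let $\eta\ge0$ and $\epsilon\in(0,1)$. There is a class $\Phi^R$ of size at most $F_\epsilon=(S!)^H\lceil S/\epsilon\rceil$, and a prior $\mu$ on sensors decoded by its members, with the following property. If $D^R\sim\mu$, every learner that uses at most $n$ no-feedback real-world episodes has*
$$\mathbb E\,V(\hat\pi)\le W_\eta+(n+1)\eta+\epsilon.$$
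*This holds even if the learner knows $M$ and $\mu$, and hence for any number of simulators drawn independently from $\mu$.*

**Proof Sketch.** The full proof is in Appendices A–D.

**(1)** Learn-Model returns a latent model that, with a suitable sensor, imitates the environment under every policy.

**(2)** The classes produced by Round, together with the automorphisms of its graph, form an exact symmetry of nearby dynamics.

**(3)** Models that imitate one another are rounded to isomorphic graphs, and the isomorphism respects almost all observations. Both labellings therefore report the orbit of the true state.

**(4)** The best policy that sees only orbits has value close to $W(\Sigma)$, and it can be learned on the simulator.

**(5)** Conversely, an $\eta$-symmetry yields a family of sensors whose environments are all $\eta$-close to a single reward-free process. Averaged over this family, the reward is nearly $r_\Sigma$. ∎

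**Corollary 2.** *Let $M$ be any latent MDP.*

*(a) The supremum of the expected values that can be guaranteed without feedback, for all finite decoder classes and with a number of episodes depending on $M$ and $F$, is exactly $W_0$.*

*(b) Suppose some learner, even one designed for $M$, guarantees expected value $v$ with $n$ real-world episodes for all classes of size at most $F_\epsilon$. Then Match-Deploy with $\eta=\epsilon/(n+2)$ attains $v-2\epsilon$ with probability at least $1-\delta$, for classes of any size $F$, using $\mathrm{poly}(S,A,H,n,1/\epsilon,\log(F/\delta))$ episodes.*

Feedback is thus unnecessary exactly when $W_0=V^*$. The next theorem shows that this is the generic case, and that generic transfer is much cheaper than learning a model.

Let $T^\circ$ be any kernel with $|\mathcal S_h|=S$ for all $h\ge2$. For $\sigma\in(0,1]$, its *$\sigma$-smoothing* changes only the action $a_0$:

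$$T(t|s,a_0)\propto T^\circ(t|s,a_0)+\sigma\,\omega_{st}/S,\qquad\omega_{st}\text{ independent and uniform on }[1,2].$$

Below, $C$ and $c$ denote positive absolute constants.

**Theorem 3 (Generic dynamics).** *With probability at least $1-CHe^{-cS}$, the $\sigma$-smoothing of $T^\circ$ has the following property. Take any reward that vanishes on the last layer and any sensor $D^R$. Take any class $\Phi^R$ of size at most $F$ that contains some $\phi^*$ with $D^R_s(\phi^*\ne s)\le\alpha$ for all $s$. For $\epsilon,\delta\in(0,1)$, Contrast-Deploy uses*
$$O\Big(\frac{H^2\log(HF/\delta)}{\sigma^5\epsilon}\Big)$$
*no-feedback episodes and fewer than $H$ least-squares fits. With probability at least $1-\delta$, it returns a policy with $V(\hat\pi)\ge V^*-\epsilon-CH\alpha/\sigma^5$.*

Under Assumption 2 we have $\alpha=0$. The reward, the sensor and the class may all be chosen adversarially after the perturbation is drawn.

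The bound involves neither $S$, nor $A$, nor the dimension of the observations. For comparison, the deployment step of Zhong et al. (2019) estimates a density at every state, and the state-free bound of Liu et al. (2022) needs a deterministic model. A learner with feedback but no simulator can need $\Omega(S)$ episodes on smoothed dynamics, because the unperturbed actions may form a tree with one rewarded leaf.

Finally, consider the *finite transfer problem*. Both sensors are decodable and take values in known sets of at most $N$ observations per layer. No decoder classes are given. The learner must attain $W_\eta-\eta$ with probability at least $2/3$, and time is measured in terms of $N,A,H$ and $1/\eta$.

**Theorem 4 (Computation).** *The finite transfer problem is solvable in randomized polynomial time with a graph isomorphism oracle, and hence in quasi-polynomial time. If it is solvable in randomized polynomial time, even for $H=3$ and $A=2$, then graph isomorphism is in BPP.*

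## 6. Conclusion & Future Work

When the latent MDP is shared and observations are decodable, the only information that real-world rewards add is how to break the symmetries of the dynamics. Exact symmetries determine what is lost without feedback, and approximate ones determine the number of episodes up to a polynomial. For generic known dynamics nothing is lost, and the real-world cost does not grow with the state space.

The polynomial in Theorem 1 has high degree, and we have not determined the best exponents. Theorem 3 assumes a known model and a dense perturbation. Sensors that are far from decodable admit other ambiguities, and we do not characterize that case. It would also be useful to combine our matching with the environment-dependent rewards of Zhong et al. (2019), since the matching itself uses no rewards.

## Appendix A. Proof of Theorem 1 & Corollary 2

We use three lemmas, proved in Appendices B–D. The sensor of a learned model needs to be specified only at its reachable states.

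**Lemma 5 (Learn-Model).** *Let $E$ be decoded by a member of $\Phi$, where $|\Phi|\le F$. Learn-Model uses $\mathrm{poly}(S,A,H,1/\zeta,\log(F/\delta))$ episodes. With probability at least $1-\delta$, there is a sensor $\hat D$ decoded by $\hat\phi$ such that $d(E,(\hat T,\hat D))\le\zeta$.*

**Lemma 6 (Round yields a symmetry).** *For any kernel $T$ and any thresholds in the stated ranges, line 4 of Round defines an equivalence relation, and kept states in a common layer satisfy $|B(z,y)-\frac12m(z)m(y)|\ge\gamma^2/4$. Moreover, $T$ has a $28HAS^2\gamma$-symmetry whose class map agrees with $q$ on reachable states and whose group is $\mathrm{Aut}\,\Gamma(T)$, fixing each $\bot_h$.*

For an environment $(T,D)$, define the measure $\nu=\sum_s\rho(s)D_s$. Under any policy, an episode meets a set of observations with probability at most its $\nu$-measure. Set

$$\beta=\frac{\gamma^3}{10^6HAS^5},\qquad\xi=\frac{\beta}{2S^2},\qquad\zeta=\frac{\xi^2}{8AS^2}.\tag{3}$$

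**Lemma 7 (Round is stable).** *Let $(T,D)$ and $(T',D')$ be environments on the same observation space, with at most $S$ states per layer, decoded by $\phi$ and $\phi'$, and at distance at most $\zeta$. Round both kernels with thresholds calibrated on $T$. Then there are an isomorphism $\iota:\Gamma(T')\to\Gamma(T)$ and a set $\mathcal B$ with $\nu(\mathcal B),\nu'(\mathcal B)\le H\beta$ such that*
$$q(\phi(x))=\iota(q'(\phi'(x)))\quad\text{for all }x\notin\mathcal B,$$
*where $\iota(\bot_h)=\bot_h$. In addition, $\nu$ and $\nu'$ differ by at most $H\beta$ on every set.*

### Proof of Theorem 1(i)

Let $n_0=\mathrm{poly}(S,A,H,1/\eta)$ be the number specified in Step 3, which does not depend on $\gamma$. Take $\gamma=\eta/(300HAS^2n_0)$ and $\zeta$ as in (3). Run both calls to Learn-Model with accuracy $\zeta/2$ and failure probability $\delta/4$, and suppose that both succeed.

*Step 1: a common observation space.* Let $E=(T,D^{\rm sim}\otimes D^R)$, in which each state emits one observation of each kind. This environment arises from the simulator through a channel that decodes the observation and appends a draw from $D^R$. Apply the same channel to $(\tilde T,\tilde D)$. The result has kernel $\tilde T$, is decoded by $\tilde\phi$ from the first coordinate, and is within $\zeta/2$ of $E$. The analogous construction works for $\hat T$. We now have three decodable environments on one space, at pairwise distance at most $\zeta$.

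*Step 2: the labels are correct.* Lemma 7, with thresholds calibrated on $\tilde T$, gives isomorphisms $\iota_1:\Gamma(T)\to\Gamma(\tilde T)$ and $\iota_2:\Gamma(\hat T)\to\Gamma(\tilde T)$. So the algorithm finds some isomorphism $j$. Since $j\iota_2^{-1}$ is an automorphism, $j$ and $\iota_2$ produce the same labels.

Let $\Sigma$ be the symmetry of the true kernel $T$ given by Lemma 6, and name its orbits through $\iota_1$. Outside the two exceptional sets, both labels equal the orbit of the true state's class. The union of these sets has measure at most $3H\beta\le\gamma$ under the measure $\nu$ of $E$.

Define the *ideal process* to have kernel $T_\Sigma$ and reward $r$, with the true orbit as the observation. For any policy acting on labels, the law of labels, actions and rewards in either the simulator or the real world is within total variation distance

$$\gamma+28HAS^2\gamma\le\eta/(10n_0)\tag{4}$$

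of its law in the ideal process. Also, $\Sigma$ is an $\eta$-symmetry, so $W(\Sigma)\ge W_\eta$.

*Step 3: the ideal process.* By invariance of $P$, the law of the next orbit depends only on the current orbit and action. Under a policy that sees only orbits, the law of the class trajectory is $G$-invariant. Hence, given the history of orbits and actions, the current class is uniform on its orbit and the expected reward is $r_\Sigma$.

The orbits therefore form a tabular MDP with mean reward $r_\Sigma$. Its optimal value is $W(\Sigma)$, because the optimal $Q$-function of $(P,r_\Sigma)$ is $G$-invariant by backward induction.

Apply the Fact to this MDP, estimate its transitions and mean rewards by averages under uniformly random actions, and plan in the estimate. By Hoeffding's inequality and (1), some $n_0=\mathrm{poly}(S,A,H,1/\eta)$ episodes give an $\eta/4$-optimal policy with probability at least $3/4$.

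*Step 4: transfer.* In line 5 of Match-Deploy, run this routine on the labelled simulator. By (4), it succeeds with probability at least $1/2$. Repeat it $\lceil\log_2(4/\delta)\rceil$ times, evaluate each output on the simulator to accuracy $\eta/10$ with total failure probability $\delta/4$, and keep the best. Using (4) three times, its real-world value is at least

$$W(\Sigma)-\frac\eta4-\frac{2\eta}{10}-\frac{3\eta}{10}\ge W_\eta-\eta.$$

The failure probabilities sum to at most $\delta$, and all sample sizes are polynomial. ∎

### Proof of Theorem 1(ii)

Let $\Sigma=(q,w,P,G)$ attain $W_\eta$, and let $k=\lceil S/\epsilon\rceil$. For each class $c$, partition $[0,1)$ into half-open intervals $I_s$ of length $w(s)$, for $s\in c$.

Observations are pairs $(c,u)$ of a class and a point of $[0,1)$. For $\theta=(g,i)\in G\times\{0,\dots,k-1\}$, let $\phi_\theta(c,u)$ be the state $s\in gc$ with $(u+i/k)\bmod1\in I_s$. Let $D_{\theta,s}$ be uniform on $\phi_\theta^{-1}(s)$. A state of weight zero instead emits a special symbol of its own, which every $\phi_\theta$ decodes. Take $\Phi^R=\{\phi_\theta\}$ and let $\theta$ be uniform. Then $|\Phi^R|\le F_\epsilon$.

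In $(T_\Sigma,D_\theta)$, the first coordinate of the observation is $g^{-1}q(s_h)$, which follows $P$ by invariance. The second coordinate is a fresh uniform variable. So the reward-free process is the same for every $\theta$. Call it $E_0$.

We have $d((T,D_\theta),E_0)\le d(T,T_\Sigma)\le\eta$. Consider the $n$ learning episodes followed by one episode of the returned policy. Replacing the environment by $E_0$ changes their joint law by at most $(n+1)\eta$ in total variation. It therefore changes the expectation of the final return, $\sum_hr(\phi_\theta(x_h),a_h)\in[0,1]$, by at most this amount.

Under $E_0$, all observations and actions are independent of $\theta$. For fixed $u$, the fraction of indices $i$ with $(u+i/k)\bmod1\in I_s$ is at most $w(s)+1/k$. Hence, in layer $h$,

$$\mathbb E_\theta\,r(\phi_\theta(c,u),a)\le r_\Sigma(c,a)+b_hS/k.$$

No policy collects more than $W(\Sigma)$ from the reward $r_\Sigma$ in $E_0$. The expected return under $E_0$ is thus at most $W_\eta+\epsilon$. ∎

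### Proof of Corollary 2

For (a), use part (ii) with $\eta=0$ and $\epsilon\to0$, and part (i) with $\eta,\delta\to0$, recalling that $W_\eta\uparrow W_0$. For (b), part (ii) gives $v\le W_\eta+(n+1)\eta+\epsilon$. Therefore $W_\eta-\eta\ge v-2\epsilon$, and part (i) applies. ∎

## Appendix B. Proof of Lemma 5

Let $\zeta_1\le1/4$ be chosen below, and apply the Fact with threshold $\zeta_1$. Let $Q_h$ be the law of a triple $(x,a,x')$ from layer $h$. For a decoder $\phi$, define under $Q_h$:

- $I_h(\phi)$, the mutual information between $(\phi(x),a)$ and $\phi(x')$;
- $T_\phi$, the conditional law of $\phi(x')$ given $(\phi(x),a)$;
- $D_{\phi,t}$, the law of $x'$ given $\phi(x')=t$.

Let $P_\phi(\cdot|x,a)=\sum_tT_\phi(t|\phi(x),a)D_{\phi,t}$. With respect to the law of $x'$, it has density $T_\phi(t|\phi(x),a)/Q_h(\phi(x')=t)$ on the set $\{\phi=t\}$. The expected logarithm of this density under $Q_h$ is $I_h(\phi)$. For the true decoder $\phi^*$ we have $P_{\phi^*}=P_E$ almost surely. Consequently

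$$\mathbb E_{Q_h}\mathrm{KL}\big(P_E(\cdot|x,a)\,\|\,P_\phi(\cdot|x,a)\big)=I_h(\phi^*)-I_h(\phi).\tag{5}$$

Collect $O((S^2A+\log(HF/\delta))/\zeta_1^2)$ triples per layer. By Hoeffding's inequality and a union bound, all empirical laws of $(\phi(x),a,\phi(x'))$ are then within $\zeta_1$ of the truth in $\ell_1$, with the required probability.

Distributions on $k$ points at $\ell_1$ distance at most $\zeta_1$ have entropies within $\zeta_1\log(k/\zeta_1)$. So every empirical mutual information has error at most $\zeta_2=3\zeta_1\log(S^2A/\zeta_1)$. The quantities (5) for $\hat\phi$ are nonnegative and sum over $h$ to at most $2H\zeta_2$. Pinsker's inequality gives $\mathbb E_{Q_h}\mathrm{TV}(P_E,P_{\hat\phi})\le\sqrt{H\zeta_2}$. Replacing $T_{\hat\phi}$ by $\hat T$ adds at most $\zeta_1$.

Take $\hat D_{s_1}=D_{s_1}$ and $\hat D_t=D_{\hat\phi,t}$. These laws are almost surely defined at every state reachable under $\hat T$. In (1), states of mass below $\zeta_1$ contribute at most $HS\zeta_1$. Every other state has mass at most $K$ times its probability under $Q_h$. Therefore

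$$d(E,(\hat T,\hat D))\le HS\zeta_1+HKA\big(\sqrt{H\zeta_2}+\zeta_1\big).$$

This is at most $\zeta$ for some $\zeta_1=1/\mathrm{poly}(S,A,H,1/\zeta)$. ∎

## Appendix C. Proof of Lemma 6

Call a state *heavy* if its mass is at least $\tau$. If $z$ is heavy, then

$$z\approx z,\qquad\text{and}\qquad s\approx z\approx t\ \Longrightarrow\ s\approx t.\tag{6}$$

The first statement follows from the walk $z,z,z$. For the second, a set of mass below $\tau$ omits $z$. It also misses the interior of some walk from $s$ to $z$, and of some walk from $z$ to $t$. So it misses the interior of their concatenation.

By (6), the symmetric relation $\approx$ is an equivalence relation on heavy states. Call its classes *blocks*.

*Line 4 defines an equivalence relation.* Let $z$ be kept. Since $B(z,z)\le m(z)^2$, we have $m(z)^2\ge5\gamma^2$. The states that are not heavy have total mass at most $S\tau\le\gamma/50\le m(z)/100$. Let $f_i$ be the fraction of the mass of $\{s:s\approx z\}$ that lies in block $i$. Then

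$$\frac45\le\frac{B(z,z)}{m(z)^2}\le\sum_if_i^2+\frac2{100}\le\max_if_i+\frac2{100}.$$

So one block, the *dominant block* of $z$, has $f_i\ge3/4$. For kept $z$ and $y$, the ratio $B(z,y)/(m(z)m(y))$ is at least $9/16$ if their dominant blocks agree, and at most $7/16$ otherwise. Line 4 therefore clusters states by dominant block, with margin at least $m(z)m(y)/16\ge\gamma^2/4$.

*Little mass is discarded.* If $\rho(z)\ge4\gamma$, then (6) gives $B(z,z)=m(z)^2\ge16\gamma^2$, so $z$ is kept. Hence $\rho(\bot_h)\le4S\gamma+S\tau'\le5S\gamma$.

*Profiles vary little within classes.* Related states are connected in the graph of line 1, and so are any two states with $B(z,y)>0$. Profiles within a proper class therefore differ by at most $2S\gamma$. A layer has mass at most $S$, so

$$\sum_{s\in\mathcal S_h}\rho(s)\sum_{s'\in q(s)}w(s')\|p(s)-p(s')\|_1\le S\cdot2S\gamma+5S\gamma\cdot4AS\le22AS^2\gamma.\tag{7}$$

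*Merging the classes.* Put $T_0(t|s,a)=P_0(q(t)|q(s),a)w(t)$ and $k_a(s,t)=T(t|s,a)/\rho(t)$. Let $\mathsf E_1$ and $\mathsf E_2$ average the first and second argument over its class with weights $w$. These operators are contractions of $L^1(\rho\otimes\rho)$, and $T_0(t|s,a)/\rho(t)=\mathsf E_1\mathsf E_2k_a(s,t)$. Thus

$$\sum_a\sum_{s\in\mathcal S_h}\rho(s)\|T(\cdot|s,a)-T_0(\cdot|s,a)\|_1\le\sum_a\big(\|k_a-\mathsf E_1k_a\|+\|k_a-\mathsf E_2k_a\|\big)\le44AS^2\gamma.$$

The last step applies (7) to the outgoing part of the profiles in layer $h$ and to the incoming part in layer $h+1$.

*Averaging over the group.* Let $G=\mathrm{Aut}\,\Gamma(T)$, fixing each $\bot_h$, and let $P(c'|c,a)=|G|^{-1}\sum_gP_0(gc'|gc,a)$. This kernel is $G$-invariant. Automorphisms preserve edge labels, so $|P-P_0|\le\gamma$ on pairs of proper classes. The row of a proper class therefore changes by at most $2S\gamma$ in $\ell_1$, and the row of $\bot_h$ by at most 2. This adds at most $2AS^2\gamma+10AS\gamma$ to the last display.

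Finally, place each unreachable state in any class of its layer, with weight zero. Total variation is half the $\ell_1$ distance, so (1) gives $d(T,T_\Sigma)\le28HAS^2\gamma$. ∎

## Appendix D. Proof of Lemma 7

Primes refer to the second environment, and $\|\cdot\|$ is the total mass of the absolute value of a signed measure. All estimates concern one layer or two consecutive layers. Define

$$J_a=\sum_{s,t}\rho(s)T(t|s,a)\,D_s\otimes D_t.$$

*Step 1: the measures are close.* Fix a state $s$. Consider a policy that reaches $s$ with probability $\rho(s)$ in the first environment and then plays $a$. On the set $\{\phi(x_h)=s\}$, the law of $(x_h,x_{h+1})$ equals $J_a$. In the second environment, the law of this pair under the same policy is at most $J'_a$. So the positive part of $J_a-J'_a$ has mass at most $\zeta$ on this set.

Sum over $s$, and then exchange the two environments. The same argument applies to $\nu$. We obtain

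$$\|J_a-J'_a\|\le2S\zeta,\qquad\|\nu-\nu'\|\le2S\zeta.\tag{8}$$

Since $2S\zeta\le\beta$, this proves the last claim of the lemma.

*Step 2: partners.* Lift each profile to a tuple of measures on observations,

$$\bar p(s)=\Big(\sum_u\frac{\rho(u)T(s|u,a)}{\rho(s)}D_u,\ \sum_tT(t|s,a)D_t\Big)_a,$$

normed by the sum of the norms of its components. The laws $D_u$ are mutually singular, so $\|\bar p(s)-\bar p(t)\|=\|p(s)-p(t)\|_1$. The components of $\nu(dx)\bar p(\phi(x))$ are the at most $2A$ measures $J_a$ that enter or leave the layer.

Define the overlap $o(s,s')=(\nu\wedge\nu')\{\phi=s,\ \phi'=s'\}$. By (8) and the bound $\|\bar p\|\le2AS$,

$$\sum_{s,s'}o(s,s')\|\bar p(s)-\bar p'(s')\|\le2A\cdot2S\zeta+2AS\|\nu-\nu'\|\le8AS^2\zeta=\xi^2.$$

Call $s$ and $s'$ *partners* if $o(s,s')\ge\xi$. A state may have several partners or none. Partners satisfy $\|\bar p(s)-\bar p'(s')\|\le\xi$.

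Restrict $o$ to pairs of partners. Its marginals are at most $\rho$ and $\rho'$, and

$$\text{each marginal falls short by at most }2S\zeta+S^2\xi\le\beta\text{ in total.}\tag{9}$$

Let $\mathcal B$ be the set of observations $x$ for which $\phi(x)$ and $\phi'(x)$ are not partners. By (9), it has $\nu$-measure and $\nu'$-measure at most $\beta$ in each layer.

*Step 3: Round treats partners alike.* Let $(s,s')$ and $(t,t')$ be pairs of partners.

*Line 1.* The profile distances of $(s,t)$ and $(s',t')$ differ by at most $2\xi<\Delta$. By (2), either both pairs are joined or neither is.

*Line 2.* Let $Z$ attain $\mathrm{cut}(s,t)$. Let $Z'$ consist of the states of $T'$ all of whose partners lie in $Z$, including the states without partners. By (9), $\rho'(Z')\le\rho(Z)+\beta$.

Suppose a walk from $s'$ to $t'$ had its interior outside $Z'$. Replacing each interior state by a partner outside $Z$ would give a walk from $s$ to $t$ with interior outside $Z$, which is impossible. Hence $\mathrm{cut}'(s',t')\le\mathrm{cut}(s,t)+\beta$. The reverse inequality is symmetric. Since $\beta<\Delta$, we have $s\approx t$ if and only if $s'\approx t'$.

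*Lines 3 and 4.* In the sums defining $m$ and $B$, replace states by pairs of partners and masses by overlaps. By the previous paragraph, the modified sums coincide in the two environments. By (9), they fall short of the original sums by at most $\beta$ and $2S\beta$ respectively. So

$$|m(s)-m'(s')|\le\beta,\qquad|B(s,t)-B'(s',t')|\le2S\beta.$$

The quantities tested in line 3 differ by at most $4S\beta<\Delta$. The quantities $B-\frac12mm$ tested in line 4 differ by at most $3S\beta<\gamma^2/4$. By (2) and Lemma 6, the decisions agree.

*Line 5.* Partnership now induces a bijection between those clusters of $T$ and of $T'$ that contain a state with a partner. By (9), matched clusters differ in mass by at most $\beta<\Delta$, and unmatched clusters have mass at most $\beta<\tau'$. The bijection therefore restricts to a bijection $\iota$ of proper classes, and $q(s)=\iota(q'(s'))$ for all partners. This is the claimed identity outside $\mathcal B$.

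*Lines 6 and 7.* Identify proper classes through $\iota$. For proper classes $c_1,c_2$ in consecutive layers,

$$P_0(c_2|c_1,a)=J_a\big(\{q\phi=c_1\}\times\{q\phi=c_2\}\big)/\rho(c_1).$$

The sets in this formula agree with their primed versions outside $\mathcal B$. The marginals of $J_a$ are at most $\nu$ and $S\nu$. So the numerators of $P_0$ and $P_0'$ differ by at most $\beta+S\beta+2S\zeta\le3S\beta$. The denominators are at least $\tau_0$ and differ by at most $\beta$. Hence $|P_0-P_0'|\le4S\beta/\tau_0<\Delta$. The edge labels agree, and $\iota$ is an isomorphism. ∎

## Appendix E. Proof of Theorem 3

Fix a layer $2\le h<H$. The letters $s,\hat s,u$ range over $\mathcal S_h$, and $t$ ranges over $\mathcal S_{h+1}$. We omit the action $a_0$ from the notation. We may assume $S\ge50$, since otherwise the claim is vacuous for large $C$.

The key point is that a wrong label for one state cannot be concealed by relabelling the others.

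**Lemma 8 (Rigidity).** *With probability at least $1-Ce^{-cS}$, for all $s\ne\hat s$ and all maps $f:\mathcal S_h\to\mathcal S_h$ and $g:\mathcal S_{h+1}\to\mathcal S_{h+1}$,*

$$\frac1S\sum_{u,t}\frac{T(t|s)+T(t|u)}2\Big(\ell(\hat s,f(u),g(t))-\ell(s,u,t)\Big)^2\ge c\sigma^4.$$

**Proof.** Let $L(u,t)=\log(ST^\circ(t|u)+\sigma\omega_{ut})$ and $Z_u=1+\sigma S^{-1}\sum_t\omega_{ut}\in[1,3]$. Then $T(t|u)=e^{L(u,t)}/(SZ_u)$.

Call the entry $(u,t)$ *small* if $ST^\circ(t|u)\le100$. At least 99% of each row is small. For a small entry, $L(u,t)$ has density at most $102/\sigma$. With $c_0=1/2500$, it follows that

$$\Pr\big[|L(u,t)-v|\le c_0\sigma\big]\le1/10\quad\text{for every }v\in\mathbb R.\tag{10}$$

By Hoeffding's inequality, (10) and a union bound, the following hold with probability at least $1-Ce^{-cS}$.

- **(a)** For all $u$, $|\log Z_u-\log(1+3\sigma/2)|\le c_0\sigma/8$.
- **(b)** For all $s\ne\hat s$, at most $S/4$ columns $t$ satisfy $|L(\hat s,t)-L(s,t)|\le c_0\sigma$.

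Given $(s,\hat s,f,g)$, put

$$\Lambda(u,t)=L(\hat s,g(t))-L(f(u),g(t))-L(s,t)+L(u,t).$$

Call $(u,t)$ a *witness* if $|\Lambda(u,t)|>c_0\sigma$. We show that there are at least $0.07S^2$ witnesses.

*Case 1: the map $(u,t)\mapsto(f(u),g(t))$ fixes at least half of the entries.* Then $f$ and $g$ each have at least $S/2$ fixed points. On fixed entries, $\Lambda(u,t)=L(\hat s,t)-L(s,t)$. By (b), there are at least $S^2/8$ witnesses.

*Case 2: the map moves at least half of the entries.* Let $U$ be the set of moved small entries outside rows $s$ and $\hat s$. Then $|U|\ge S^2/2-2S-S^2/100\ge0.45S^2$.

Join each entry of $U$ to its image, if that image lies in $U$. Every subgraph has at most as many edges as vertices, so this graph is 3-colourable. Hence some $I\subseteq U$ with $|I|\ge0.15S^2$ is disjoint from its image. The set $I$ does not depend on $\omega$.

Condition on all $\omega_{ut}$ outside $I$. For $(u,t)\in I$, the only random term in $\Lambda(u,t)$ is $L(u,t)$. By (10), these entries are witnesses independently, each with probability at least $9/10$. So at least half of them are witnesses, except with probability $e^{-cS^2}$. A union bound over the at most $S^{2S+2}$ choices of $(s,\hat s,f,g)$ leaves failure probability at most $Ce^{-cS}$.

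In both cases, at least $0.05S^2$ witnesses $(u,t)$ have both $(u,t)$ and $(s,t)$ small. For such a witness, $v_1=ST(t|s)$ and $v_2=ST(t|u)$ lie in $[\sigma/3,102]$.

By (a), the log-odds of $\ell(\hat s,f(u),g(t))$ and $\ell(s,u,t)$ differ by at least $c_0\sigma/2$. The derivative of the logistic function changes by a factor of at most $e$ over a unit interval. So the two probabilities differ by at least $c\sigma v_1v_2/(v_1+v_2)^2$. The witness therefore contributes at least

$$\frac{c\sigma^2}{S^2}\cdot\frac{v_1^2v_2^2}{(v_1+v_2)^3}\ge\frac{c\sigma^2}{S^2}\cdot\frac{\min(v_1,v_2)^2}{8\max(v_1,v_2)}\ge\frac{c'\sigma^4}{S^2}.$$

Summing over these witnesses proves the lemma. ∎

**Proof of Theorem 3.** Assume Lemma 8 holds in every layer. This event depends only on $T$.

Fix $h$ and condition on the data from earlier layers. Let $s,u,t$ be the states that emitted $x,\tilde x,x'$. Given all six variables, $y$ has mean $\ell(s,u,t)$. Define

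$$R(\phi)=\mathbb E\big(\ell(\phi(x),\phi(\tilde x),\phi(x'))-\ell(s,u,t)\big)^2.$$

Then $R(\phi^*)\le3\alpha$. The excess squared loss of $\phi$ over the predictor $\ell(s,u,t)$ is bounded by 1 in absolute value. It has mean $R(\phi)$ and variance at most $4R(\phi)$. By Bernstein's inequality, with probability at least $1-\delta/H$, its empirical mean is within $R(\phi)/2+C\log(HF/\delta)/n$ of $R(\phi)$ for every $\phi$. Hence

$$R(\hat\phi_h)\le9\alpha+C\log(HF/\delta)/n.\tag{11}$$

Now condition on $(s,x)$, and suppose $\hat s=\hat\phi_h(x)\ne s$. We may generate $\tilde x$ and $x'$ by first drawing an independent observation for every state of the two layers. Decoding these draws defines random maps $f$ and $g$, independent of $(u,t)$.

Every transition under $a_0$ has probability at least $\sigma/(3S)$, so each value of $u$ has at least this probability. Given $u$, the state $t$ has law $(T(\cdot|s)+T(\cdot|u))/2$. By Lemma 8, the conditional squared error is at least $c\sigma^5$. Therefore

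$$R(\hat\phi_h)\ge c\sigma^5\,{\Pr}^{\hat\pi}\big[\hat\phi_h(x_h)\ne s_h\big].\tag{12}$$

The policy $\hat\pi$ agrees with $\pi^*$ until its first decoding error, and the last layer carries no reward. So $V^*-V(\hat\pi)$ is at most the sum of the error probabilities over $2\le h<H$. Combining (11) and (12), with $n=\lceil CH\log(HF/\delta)/(\sigma^5\epsilon)\rceil$, gives the claimed value. The algorithm uses fewer than $2Hn$ episodes. ∎

## Appendix F. Proof of Theorem 4

*The algorithm.* Regard each environment as having its observations as latent states, with all first-layer observations merged. Its decoder is then known, so Learn-Model runs in polynomial time by the tabular case of the Fact. The true and learned kernels have at most $N$ states per layer. The proof of Theorem 1(i) therefore applies with $N$ in place of $S$.

Round takes polynomial time. Masses are computed by dynamic programming. The quantity $\mathrm{cut}(s,t)$ is a minimum-weight vertex cut between the neighbourhoods of $s$ and $t$, so it is computed by maximum flow.

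Labelled graphs can be encoded as ordinary graphs. Finding an isomorphism and computing the automorphism orbits reduce in polynomial time to deciding isomorphism (Mathon, 1979). That problem is solvable in quasi-polynomial time (Babai, 2016). The remaining steps are tabular and take polynomial time.

*Hardness.* We adapt the non-isomorphism protocol of Goldreich et al. (1991). Let $\mathsf G_0$ and $\mathsf G_1$ be connected graphs with at least one edge each. This loses no generality, since a universal vertex can be added to both. Replace every edge of their disjoint union by two opposite arcs, and let $k$ be the number of arcs.

Define a three-layer MDP with actions $0$ and $1$. The first transition leads to a uniformly random arc. From an arc, action $0$ leads to its tail and action $1$ leads to its head. At a vertex of $\mathsf G_b$, action $b$ pays 1, and all other rewards are zero.

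The simulator shows the states. The real world shows them under a uniformly random renaming within each layer. Let $\eta=1/(100k)$.

Suppose the graphs are not isomorphic, and let $\Sigma$ be any $\eta$-symmetry. For each arc and action, $T_\Sigma$ moves to the correct endpoint with probability at least $(1/k-\eta)/(1/k+\eta)>1/2$. This has three consequences.

1. Every vertex has weight $w>1/2$, so it is alone in its class.
2. Distinct arcs have distinct transition laws, so they too are alone in their classes.
3. Every $g\in G$ preserves tails and heads, so it is a graph automorphism. It maps each component to itself.

Thus $r_\Sigma=r$ and $W_\eta=1$. A solver returns a policy with expected value at least $\frac23(1-\eta)>0.65$.

Suppose instead that the graphs are isomorphic. Compose the renaming with an automorphism that exchanges the two components. This preserves both the distribution of the renaming and the reward-free process, and it turns the value $V$ of any policy into $1-V$. So every learner has expected value exactly $1/2$.

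We can simulate both environments and evaluate the returned policy in polynomial time. A constant number of independent repetitions therefore decides isomorphism with bounded error. ∎
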